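\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\Seff}{S_{\mathrm{eff}}}
\newcommand{\zm}{\zeta_{\mathrm{marg}}}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{One Kernel at a Time:\\
A Short Derivation of the Efficient Score for Sequential Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a decision-maker handles a random number of jobs in turn, the decision for
one job can alter the outcome of a later one. David, Cochran and
Zayas-Cab\'an measure this \emph{sequential bias} by lag effects in a marked
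point process, and their main theorem gives the efficient score for a linear
model of these effects. We give a short proof of that theorem in the same
generality. The proof does not describe the nuisance tangent space, approximate
unbounded scores by bounded ones, or start from a candidate formula. Instead, an
explicit bounded perturbation of a single Markov kernel, built from two sign
functions, determines a martingale increment of the efficient score up to a
coefficient. Differentiating the model restriction gives the coefficient, and
martingale convergence accounts for the random number of jobs. We also give a
short proof of their double robustness theorem.
\end{abstract}

\section{Introduction}

Many service systems ask one person to make the same kind of decision over and
over. A triage physician routes patients, a loan officer reviews applications,
and an examiner grades scripts. What is decided for one job may affect the jobs
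that follow, and the number of jobs in a shift is not known in advance.
\citet{david2023} call this influence sequential bias. They model a shift as a
marked point process, define lag effects to measure the bias, and construct a
doubly robust estimator. The form of that estimator is motivated by their main
theoretical result, a formula for the semiparametric efficient score (their
Theorem~4).

Their proof of the formula identifies the nuisance tangent space with an infinite
orthogonal sum of constrained subspaces, expands the score for the target
parameter, and checks a proposed orthogonal decomposition of that score. This
route meets two difficulties. First, linear perturbations of a density realize
only bounded scores, so each element of the proposed tangent space must be
approximated by bounded functions that still obey the constraints. Second, the
number of jobs is unbounded, so the tangent space, the score and the proposed
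decomposition are all infinite series whose convergence matters.

In this paper, we avoid both difficulties by starting from the efficient score
itself. It is square integrable by definition, and is therefore the sum of its
martingale increments. Let $u$ be a coordinate of one increment. We show that
$u=cD$, where $D$ is the product of a decision residual and an outcome residual
and $c$ depends only on the history. To do so, we write down one bounded nuisance
score whose inner product with $u$ is exactly $\E|u-cD|$. This inner product must
vanish. Differentiating the model restriction then gives $c$. The argument uses
only elementary properties of conditional expectations and kernels, together with
martingale convergence.

Section~\ref{sec:lit} reviews related work and says which ideas we take from it.
Section~\ref{sec:framework} sets out the causal model and identifies the lag
effect. Section~\ref{sec:estimation} states the double robustness and efficient
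score theorems, and Section~\ref{sec:conclusion} concludes. The regularity
conditions are in Appendix~\ref{app:reg}, and the two theorems are proved in
Appendices~\ref{app:dr} and~\ref{app:eff}. No result of \citet{david2023} is used
in the proofs.

\section{Literature Review}\label{sec:lit}

\subsection{Structural Nested Mean Models and Excursion Effects}

Lag effects descend from the structural nested mean models of \citet{robins1994}
and the excursion effects of \citet{boruvka2018} and \citet{qian2021}. For a fixed
number of decisions, \citet{qian2021} follow Robins in deriving an efficient score
from an explicit decomposition of the nuisance tangent space. \citet{cheng2026}
obtain efficiency bounds for marginal excursion effects under working
assumptions, again with a fixed horizon. The closest work to ours is Appendix~D of
\citet{david2023}, which is the only earlier proof we know of for the model
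considered here. The model and the two theorems are theirs. We also retain two
standard devices that appear in their proof: multiplying a kernel by $1+th$, and
differentiating the model restriction along a submodel \citep[see][]{tsiatis2006}.

\subsection{Efficiency under Conditional Moment Restrictions}

With one decision, the model is a heteroscedastic partially linear regression,
whose efficient score is classical \citep{chamberlain1992,robins1992,ma2006}.
Chamberlain reaches the bound through multinomial approximation, and
\citet{ai2012} treat finitely many sequential restrictions. More recently,
\citet[Appendix~C.2]{chen2026} construct regular submodels of the partially linear
model explicitly and characterize its tangent space.

\citet{hristache2011} point out that the density of bounded functions in a
constrained tangent space needs proof. They supply one, under boundedness
assumptions, by taking bounded approximations and subtracting multiples of an
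auxiliary bounded function to restore the constraints. Our perturbation has the
same algebraic form as their correction, but we choose its two ingredients
differently. The auxiliary function is the sign of $D$, which makes the multiplier
at most one in absolute value without further assumptions. The function being
corrected is the sign of $u-cD$, which makes an approximating sequence
unnecessary.

\subsection{Stochastic Processes and Semiparametric Inference}

Perturbing transition kernels, with martingale differences as the resulting
scores, is an established method for dependent data. For example,
\citet{wefelmeyer1996} studies efficiency for Markov chains with parametric
conditional means and variances. We use the martingale structure within a shift,
to reduce the problem to one kernel. The causal model follows
\citet{richardson2013}; for a recent general treatment of causal inference with
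marked point processes, see \citet{ryalen2026}.

\section{Causal Framework}\label{sec:framework}

\subsection{Notation}

Our conventions are these:
\begin{itemize}
\item $Z_{1:k}=(Z_1,\dots,Z_k)$, which is empty when $k=0$.
\item A prime denotes transposition.
\item $\sgn x$ is $1$, $0$ or $-1$ as $x$ is positive, zero or negative.
\item Conditional expectations are integrals against regular conditional
distributions, and identities between random variables hold almost surely.
\end{itemize}

\subsection{Setting and Causal Model}

A panel, such as one shift, contains a random number $K\geq1$ of jobs, with
$K<\infty$ almost surely. Job $k\le K$ has a time $T_k$, a real vector $X_k$ of
characteristics, a decision $A_k\in\{0,1\}$ and a real outcome $Y_k$, where
$0<T_1<\dots<T_K<\infty$. For $k>K$, we set $T_k=\infty$ and give $X_k$, $A_k$ and
$Y_k$ a dummy value $\Delta$. The resulting sequence is a marked point process. We
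write $H_k=(X_{1:k},A_{1:k},Y_{1:k})$.

\begin{assumption}[Causal model]\label{ass:model}
The variables are generated in the order
\[
(Z_1,Z_2,\dots)=(T_1,X_1,A_1,Y_1,T_2,\dots).
\]
Each variable $Z$ is a measurable function of its parents $\Pa(Z)$ and an exogenous
variable $\varepsilon_Z$. The exogenous variables are mutually independent, and
\begin{align*}
\Pa(T_k)&=(T_{1:k-1},H_{k-1}), & \Pa(X_k)&=(T_{1:k},H_{k-1}),\\
\Pa(A_k)&=(X_k,H_{k-1}), & \Pa(Y_k)&=(X_k,A_k,H_{k-1}).
\end{align*}
\end{assumption}

Thus the law of $Z_j$ given $Z_{1:j-1}$ is a Markov kernel that depends only on
$\Pa(Z_j)$. Conversely, any kernel into a Borel space can be realized as a
measurable function of its argument and an independent uniform variable
\citep[Lemma~3.22]{kallenberg2002}. We may therefore specify a law by its kernels.

\subsection{Lag Effect}

Fix a lag $\ell\ge1$. For a given job $k$ and $a\in\{0,1\}$, the potential outcome
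$Z(a)$ is obtained by running the same recursion, with the same exogenous
variables, and substituting $a$ wherever $A_k$ is used as a parent. Let $R_k$ be a
subvector of $\Pa(Y_{k+\ell})\setminus A_k$ that contains $(X_k,H_{k-1})$, and let
$S_k$ be a subvector of $R_k$. Indices $k$ with $\PR(T_{k+\ell}<\infty)=0$ play no
role and are ignored.

\begin{definition}[Lag effects]
The lag effect and the marginalized lag effect are
\begin{align*}
\zeta(k,\ell,r)&=\E[Y_{k+\ell}(1)\mid R_k(1)=r,\,T_{k+\ell}(1)<\infty]\\
&\qquad-\E[Y_{k+\ell}(0)\mid R_k(0)=r,\,T_{k+\ell}(0)<\infty],\\
\zm(k,\ell,s)&=\E[\zeta(k,\ell,R_k)\mid S_k=s,\,T_{k+\ell}<\infty].
\end{align*}
\end{definition}

\subsection{Identification}

\begin{assumption}[Positivity]\label{ass:pos}
On $\{T_{k+\ell}<\infty\}$, the probability
$\rho_k(R_k)=\E[A_k\mid R_k,T_{k+\ell}<\infty]$ lies strictly between $0$ and $1$.
\end{assumption}

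\begin{lemma}[Identification]\label{lem:id}
Under Assumptions~\ref{ass:model} and~\ref{ass:pos}, on $\{T_{k+\ell}<\infty\}$,
\[
\zeta(k,\ell,R_k)=\E[Y_{k+\ell}\mid A_k=1,R_k,T_{k+\ell}<\infty]
-\E[Y_{k+\ell}\mid A_k=0,R_k,T_{k+\ell}<\infty].
\]
\end{lemma}

\begin{proof}
The triple $(R_k(a),T_{k+\ell}(a),Y_{k+\ell}(a))$ is a function of the exogenous
variables other than $\varepsilon_{A_k}$. The decision $A_k$ is a function of
$\varepsilon_{A_k}$ and of $(X_k,H_{k-1})$, which is part of $R_k(a)$. Hence $A_k$
is independent of the triple given $R_k(a)$, and we may add $A_k=a$ to the
conditions in the corresponding term of $\zeta$. On $\{A_k=a\}$, the triple equals
$(R_k,T_{k+\ell},Y_{k+\ell})$. Positivity ensures that the resulting identity holds
for almost every value of $R_k$ on $\{T_{k+\ell}<\infty\}$, for both values of $a$.
\end{proof}

\section{Estimation}\label{sec:estimation}

\subsection{Estimating Equation}

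The estimator of \citet{david2023} uses a working model $f(S_k)'\beta$ for the
marginalized lag effect and a working model $g(R_k)'\alpha$ for the baseline mean.
It also uses working probabilities $q_k=q_k(S_k;\xi)$ and
$p_k=p_k(R_k;\eta)\in(0,1)$ for the event $A_k=1$. The vector $g(R_k)$ is required
to contain $q_kf(S_k)$ as a subvector. Put
\begin{gather*}
e_k=Y_{k+\ell}-g(R_k)'\alpha-A_kf(S_k)'\beta,\qquad
W_k=A_k\frac{q_k}{p_k}+(1-A_k)\frac{1-q_k}{1-p_k},\\
U_k=W_ke_k\begin{bmatrix}g(R_k)\\A_kf(S_k)\end{bmatrix},\qquad
U=\sum_{k=1}^{K-\ell}U_k.
\end{gather*}
The estimator sets the average of $U$ over independent panels to zero, jointly with
estimating equations for $\xi$ and $\eta$. Its population counterpart
$\theta_\infty=(\xi_\infty,\eta_\infty,\alpha_\infty,\beta_\infty)$ therefore
satisfies $\E[U]=0$. Consistency and asymptotic normality about $\theta_\infty$ are
applications of standard $Z$-estimation theory \citep[Chapter~5]{vdv1998}, and we
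neither use nor revisit them.

\subsection{Double Robustness}

The first result relates $\beta_\infty$ to the marginalized lag effect. All working
models are evaluated at $\theta_\infty$.

\begin{theorem}[Double robustness; Theorem~3 of \citealp{david2023}]\label{thm:dr}
Let Assumptions~\ref{ass:model}, \ref{ass:pos} and~\ref{ass:int} hold. Suppose that
either
\begin{itemize}
\item[(a)] $\E[Y_{k+\ell}\mid A_k,R_k,T_{k+\ell}<\infty]
=g(R_k)'\alpha_\infty+A_kf(S_k)'\beta_\infty$ for all $k$, or
\item[(b)] $p_k=\rho_k(R_k)$ for all $k$.
\end{itemize}
Then
\begin{equation}\label{eq:dr}
\E\left[\sum_{k=1}^{K-\ell}q_k(1-q_k)f(S_k)
\bigl\{\zm(k,\ell,S_k)-f(S_k)'\beta_\infty\bigr\}\right]=0.
\end{equation}
That is, $\mathbb G\beta_\infty=\mathbf g$ whenever the following are defined:
\[
\mathbb G=\E\left[\sum_{k=1}^{K-\ell}q_k(1-q_k)f(S_k)f(S_k)'\right],\qquad
\mathbf g=\E\left[\sum_{k=1}^{K-\ell}q_k(1-q_k)f(S_k)\zm(k,\ell,S_k)\right].
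\]
If moreover $\mathbb G$ is invertible and $\zm(k,\ell,S_k)=f(S_k)'\beta_*$ for all
$k$, then $\beta_\infty=\beta_*$.
\end{theorem}

The proof is in Appendix~\ref{app:dr}. It treats the two cases separately, so that
no remainder term has to be computed. Case (a) does not use the estimating equation
at all. Case (b) is the weighting and centering argument of \citet{boruvka2018}.

\subsection{Semiparametric Efficiency}\label{sec:eff}

Now take $S_k=R_k=\Pa(Y_{k+\ell})\setminus A_k$. Since $R_k$ contains $X_{k+\ell}$,
it determines the event $\{T_{k+\ell}<\infty\}=\{X_{k+\ell}\ne\Delta\}$, and we
omit this event when conditioning on $R_k$.

\begin{definition}[Semiparametric model]\label{def:model}
Fix an $\mathbb R^m$-valued function $f$, an open set $B\subseteq\mathbb R^m$ and a
dominating measure. The model $\mathcal M$ consists of the dominated laws of the
marked point process in Assumption~\ref{ass:model} such that, for some $\beta\in B$
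and all $k$,
\begin{equation}\label{eq:restriction}
\E[Y_{k+\ell}\mid A_k=1,R_k]-\E[Y_{k+\ell}\mid A_k=0,R_k]=f(R_k)'\beta
\quad\text{on }\{T_{k+\ell}<\infty\}.
\end{equation}
The true law $\PR_0$ belongs to $\mathcal M$ and has parameter $\beta_0$. We are
given a regular submodel $\{\PR_\beta\}$ through $\PR_0$ in which $\PR_\beta$ has
parameter $\beta$. Its score at $\beta_0$ is denoted by $S_\beta$.
\end{definition}

Regular submodels are defined in Appendix~\ref{app:reg}. By Lemma~\ref{lem:id},
restriction~\eqref{eq:restriction} says that the lag effect is $f(R_k)'\beta$. The
nuisance tangent space $\Gamma\subseteq L^2(\PR_0)$ is the closed linear span of the
coordinates of scores of regular submodels along which $\beta=\beta_0$. The
efficient score is
\[
\Seff=S_\beta-\Pi(S_\beta\mid\Gamma),
\]
where the orthogonal projection $\Pi$ acts on each coordinate. On
$\{T_{k+\ell}<\infty\}$, write
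\begin{gather*}
\rho_k=\E_0[A_k\mid R_k],\qquad \mu_k=\E_0[Y_{k+\ell}\mid A_k=0,R_k],\\
\sigma_k=(1-\rho_k)\Var_0[Y_{k+\ell}\mid A_k=1,R_k]
+\rho_k\Var_0[Y_{k+\ell}\mid A_k=0,R_k].
\end{gather*}
As the formula below presupposes, $0<\rho_k<1$ and $0<\sigma_k<\infty$ on this
event. No uniform bounds on these quantities are needed, and no moment of $K$ is
needed.

\begin{theorem}[Efficient score; Theorem~4 of \citealp{david2023}]\label{thm:eff}
The efficient score for $\beta$ in $\mathcal M$ at $\PR_0$ is
\[
\Seff=\sum_{k=1}^{K-\ell}\frac{f(R_k)}{\sigma_k}
\bigl(Y_{k+\ell}-\mu_k-A_kf(R_k)'\beta_0\bigr)(A_k-\rho_k).
\]
\end{theorem}

The proof is in Appendix~\ref{app:eff}. \citet{david2023} describe $\mathcal M$
after replacing $Y_{k+\ell}$ by $Y_{k+\ell}-\mu_k-A_kf(R_k)'\beta$. For fixed
$\beta$, this substitution can be inverted recursively, preserves the information in
each parent set, and turns \eqref{eq:restriction} into their moment restriction. The
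two descriptions thus give the same model. Their $S_\beta$ comes from the particular
family $\{\PR_\beta\}$ that keeps the kernels of the transformed variables fixed.
Theorem~\ref{thm:eff} covers that choice and any other regular one.

\section{Conclusion}\label{sec:conclusion}

We derived the efficient score for lag effects one martingale increment at a time.
The only submodels we construct have one parameter, change one kernel, and have a
score bounded by $4$. They replace the two-sided description of the nuisance tangent
space, the bounded approximation on which that description rests, and the
verification of a proposed projection. The random number of jobs needs no separate
treatment. In particular, the square integrability of the sum in
Theorem~\ref{thm:eff} comes out of the proof and does not have to be checked first.

The argument has the same limitation as the theorem. It relies on $(A_k,R_k)$ being
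the full parent set of $Y_{k+\ell}$, so that each restriction concerns a single
kernel. A model for a marginalized lag effect ties several kernels together, and we
make no claim about its efficient score.

\appendix

\section{Regularity Conditions}\label{app:reg}

Theorem~\ref{thm:dr} needs one integrability condition.

\begin{assumption}[Integrability]\label{ass:int}
At $\theta_\infty$, we have $\E\bigl[\sum_{k=1}^{K-\ell}\|U_k\|\bigr]<\infty$.
\end{assumption}

This follows from the conditions of \citet{david2023}, who bound the expectation of
the $k$th term by $C\,\PR(K\ge k)$ and assume $\E[K]<\infty$.

For Theorem~\ref{thm:eff}, define the martingale increments of $v\in L^2(\PR_0)$ by
\[
d_jv=\E_0[v\mid Z_{1:j}]-\E_0[v\mid Z_{1:j-1}],\qquad j\ge1.
\]
Each $d_j$ is an orthogonal projection. The martingale convergence theorem
\citep[Chapter~7]{kallenberg2002} states that $\E_0[v\mid Z_{1:j}]\to v$ almost
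surely and in $L^2$. Hence
\begin{equation}\label{eq:levy}
v=\sum_{j=1}^\infty d_jv\qquad\text{whenever }\E_0[v]=0.
\end{equation}

As is customary, submodels are those for which derivatives can be taken under the
integral sign. We spell out the two instances that are used.

\begin{definition}[Regular submodel]\label{def:regular}
A finite-dimensional family in $\mathcal M$ through $\PR_0$ is regular if its log
density is continuously differentiable in the parameter, its score $s$ at $\PR_0$
has mean zero and finite variance, and the following hold.
\begin{itemize}
\item[(R1)] The score of the marginal law of $Z_{1:j}$ is $\E_0[s\mid Z_{1:j}]$ for
every $j$. Equivalently, the score of the kernel of $Z_j$, which is a function of
$(Z_j,\Pa(Z_j))$, is $d_js$.
\item[(R2)] The left side of \eqref{eq:restriction} may be differentiated under the
integral. That is, with $Z_j=Y_{k+\ell}$, its derivative at $\PR_0$ is
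\[
\Cov_0[Y_{k+\ell},d_js\mid A_k=1,R_k]-\Cov_0[Y_{k+\ell},d_js\mid A_k=0,R_k].
\]
\end{itemize}
\end{definition}

Covariances appear in (R2) because a kernel score has conditional mean zero. Both
conventions are in force in Appendix~D of \citet{david2023}, for nuisance scores and
for $S_\beta$, although they are not listed there. That proof uses (R1) when it
treats a score as the $L^2$-convergent sum of conditionally centered kernel scores.
It uses (R2) each time it differentiates the moment restriction.

\section{Proof of Double Robustness (Theorem~\ref{thm:dr})}\label{app:dr}

\begin{proof}
\textbf{Step 1. The outcome model is correct.}
In case (a), Lemma~\ref{lem:id} gives $\zeta(k,\ell,R_k)=f(S_k)'\beta_\infty$. Then
$\zm(k,\ell,S_k)=f(S_k)'\beta_\infty$ as well, and every summand in \eqref{eq:dr} is
zero.

\medskip\noindent
\textbf{Step 2. The denominator model is correct.}
In case (b), subtract the rows of $U_k$ that contain $q_kf(S_k)$ from those that
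contain $A_kf(S_k)$. The result is
\[
V_k=W_k(A_k-q_k)e_kf(S_k)
=q_k(1-q_k)f(S_k)\left(\frac{A_k}{p_k}-\frac{1-A_k}{1-p_k}\right)e_k,
\]
and $\E[U]=0$ implies $\E\bigl[\sum_{k=1}^{K-\ell}V_k\bigr]=0$. Condition on $R_k$
and $T_{k+\ell}<\infty$. Since $p_k=\rho_k(R_k)$, the mean of the product of the
last two factors is the mean of $e_k$ given $A_k=1$ minus its mean given $A_k=0$. By
Lemma~\ref{lem:id}, this is $\zeta(k,\ell,R_k)-f(S_k)'\beta_\infty$. Averaging over
$R_k$ given $S_k$ yields
\[
\E[V_k\mid S_k,T_{k+\ell}<\infty]
=q_k(1-q_k)f(S_k)\bigl\{\zm(k,\ell,S_k)-f(S_k)'\beta_\infty\bigr\}.
\]
Integrating over $\{T_{k+\ell}<\infty\}=\{k\le K-\ell\}$ and summing over $k$, as
Assumption~\ref{ass:int} permits, proves \eqref{eq:dr}.

\medskip\noindent
\textbf{Step 3. The lag effect model is correct.}
If $\zm(k,\ell,S_k)=f(S_k)'\beta_*$, then \eqref{eq:dr} reads
$\mathbb G(\beta_*-\beta_\infty)=0$, which gives the last claim.
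\end{proof}

\section{Proof of Efficient Score (Theorem~\ref{thm:eff})}\label{app:eff}

By \eqref{eq:levy}, it is enough to find each increment $d_j\Seff$, so fix $j$. If
$Z_j=Y_{k+\ell}$ for some $k\ge1$, we call $j$ an \emph{outcome step}. We then put
$R=R_k$ and
\[
D=(A_k-\rho_k)\bigl(Y_{k+\ell}-\mu_k-A_kf(R_k)'\beta_0\bigr)
\quad\text{on }\{T_{k+\ell}<\infty\},
\]
with $D=0$ off this event. At any other step, we put $D=0$ and let $R$ be empty. In
both cases, $R$ is part of $\Pa(Z_j)$ and $D$ is a function of $(Z_j,\Pa(Z_j))$.

At an outcome step, the second factor of $D$ is
$Y_{k+\ell}-\E_0[Y_{k+\ell}\mid A_k,R]$. Splitting on the value of $A_k$ gives, on
$\{T_{k+\ell}<\infty\}$ and for every $v\in L^2(\PR_0)$,
\begin{align}
\E_0[Dv\mid R]&=\rho_k(1-\rho_k)\bigl\{\Cov_0[Y_{k+\ell},v\mid A_k=1,R]
-\Cov_0[Y_{k+\ell},v\mid A_k=0,R]\bigr\},\label{eq:cov}\\
\E_0[D^2\mid R]&=\rho_k(1-\rho_k)\,\sigma_k.\label{eq:var}
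\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
\textbf{Step 1. Differentiate the restriction.}
Each coordinate of $\Seff$ is an $L^2$ limit of linear combinations of scores. By
(R1) and the continuity of $d_j$, the increment $d_j\Seff$ is therefore a function
of $(Z_j,\Pa(Z_j))$.

At an outcome step, differentiate \eqref{eq:restriction} using (R2) and apply
\eqref{eq:cov}. On $\{T_{k+\ell}<\infty\}$, this shows that $\E_0[D\,d_js\mid R]$
equals $\rho_k(1-\rho_k)f(R_k)$ for $s=S_\beta$ and equals zero for every nuisance
score $s$. It is then zero for every $s\in\Gamma$, because
\[
\E_0[Dv\mid R]^2\le\E_0[D^2\mid R]\,\E_0[v^2\mid R],
\]
and the right side tends to zero in probability as $v\to0$ in $L^2$. Subtracting
$\Pi(S_\beta\mid\Gamma)$ from $S_\beta$, we obtain
\begin{equation}\label{eq:coef}
\E_0[D\,d_j\Seff\mid R]=\rho_k(1-\rho_k)f(R_k)
\quad\text{on }\{T_{k+\ell}<\infty\}.
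\end{equation}

\medskip\noindent
\textbf{Step 2. Perturb one kernel.}
Let $j$ be any step, and let $h$ be a function of $(Z_j,\Pa(Z_j))$ such that
\begin{equation}\label{eq:admissible}
|h|\le2\qquad\text{and}\qquad\E_0[Dh\mid R]=0.
\end{equation}
Then $d_jh=h-\E_0[h\mid\Pa(Z_j)]$. For $|t|<1/4$, multiplying the kernel of $Z_j$ by
$1+t\,d_jh$ gives another Markov kernel with the same parents and the same null
sets. Leave all other kernels unchanged. The resulting law has density $1+t\,d_jh$
with respect to $\PR_0$. It is thus dominated, and it is the law of a marked point
process with $K<\infty$.

The $k$th restriction in \eqref{eq:restriction} involves only the kernel of
$Y_{k+\ell}$. If that is the perturbed kernel, then by \eqref{eq:cov} the left side
of the restriction changes by $t\,\E_0[Dh\mid R]/\{\rho_k(1-\rho_k)\}=0$. So the
family lies in $\mathcal M$ and has $\beta=\beta_0$ throughout. Its score is $d_jh$,
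and (R1) and (R2) hold because the perturbation is bounded and linear in $t$. Hence
$d_jh\in\Gamma$. Since $\Seff$ is orthogonal to $\Gamma$ and $d_j$ is self-adjoint,
\begin{equation}\label{eq:orth}
\E_0[h\,d_j\Seff]=\E_0[\Seff\,d_jh]=0.
\end{equation}

\medskip\noindent
\textbf{Step 3. Choose the perturbation.}
Let $u$ be a coordinate of $d_j\Seff$. With the convention $0/0=0$, define in turn
\[
c=\frac{\E_0[u\sgn D\mid R]}{\E_0[\,|D|\mid R]},\qquad
b=\sgn(u-cD),\qquad
\lambda=\frac{\E_0[bD\mid R]}{\E_0[\,|D|\mid R]},\qquad
h=b-\lambda\sgn D.
\]
By Step~1, $h$ is a function of $(Z_j,\Pa(Z_j))$. It satisfies
\eqref{eq:admissible}, since $|\lambda|\le1$ and
$\E_0[Dh\mid R]=\E_0[bD\mid R]-\lambda\,\E_0[\,|D|\mid R]=0$. The definitions also
give $\lambda\,\E_0[u\sgn D\mid R]=c\,\E_0[bD\mid R]$, so that
\[
\E_0[hu\mid R]=\E_0[bu\mid R]-c\,\E_0[bD\mid R]=\E_0[\,|u-cD|\mid R].
\]
By \eqref{eq:orth}, the left side has mean zero. Therefore $u=cD$.

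\medskip\noindent
\textbf{Step 4. Sum the increments.}
Applying Step~3 to each coordinate gives $d_j\Seff=C(R)D$ for a vector-valued
function $C$. The increment thus vanishes unless $Z_j=Y_{k+\ell}$ for some $k\ge1$
and $T_{k+\ell}<\infty$. In that case, \eqref{eq:var} and \eqref{eq:coef} give
$C(R_k)\sigma_k=f(R_k)$. By \eqref{eq:levy},
\[
\Seff=\sum_{j=1}^\infty d_j\Seff
=\sum_{k=1}^{K-\ell}\frac{f(R_k)}{\sigma_k}(A_k-\rho_k)
\bigl(Y_{k+\ell}-\mu_k-A_kf(R_k)'\beta_0\bigr).\qedhere
\]
\end{proof}

\end{document}
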